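# A Spectral Theory of Token-Space Generation with Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative vision-language models predict one modality from the other while also seeing part of the target: its earlier tokens, its unmasked tokens, or a noisy copy. What does this context change about what the encoder learns? Existing linear theory omits it, identifying generation with reduced-rank regression and alignment with canonical correlation analysis (CCA). We show that these are two members of a family of losses tr φ(R), where R is the covariance of the target given the embedding. Denoising losses belong to this family exactly. Masked and autoregressive losses belong to it asymptotically when the token basis is random. We then classify the family: on data with independent coordinates, keeping the most useful coordinates is always optimal if and only if (1/φ′)‴ ≥ 0. Otherwise the encoder can gain by superposing coordinates, and one embedding dimension can be worth arbitrarily many. Finally, context reverses the known advice on prediction direction. Masked prediction tolerates arbitrarily strong entanglement between shared content and nuisance in its *target*. Under isotropic noise and an explicit signal-to-noise condition, masking the more entangled modality attains the largest recovery region that any method can have.

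## 1 Introduction

Cheng et al. [1] divide multimodal objectives into two classes. After linearization, contrastive, matching, and latent-prediction losses perform CCA, while token-space generation performs reduced-rank regression (RRR). When shared content is entangled with nuisance, they conclude that one should generate the less entangled modality. Kamai et al. [2] compare the same two classes under correlated nuisance.

In both analyses the decoder sees only the embedding. In practice it sees more. Flamingo [3] conditions on preceding tokens, FLAVA [4] on unmasked tokens, and Transfusion [5] on a noisy target. The encoder is then rewarded only for what the context does not already reveal. We ask which class these losses belong to, and whether they still rank directions and keep the best ones at all.

Our contributions are the following (Appendix A.1 discusses earlier work):

- A reduction of masked and autoregressive prediction to denoising, which describes each loss by one scalar function φ (Section 2).
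- A necessary and sufficient condition on φ for coordinate selection to be optimal in every dimension and at every rank. Autoregression and a single mask ratio satisfy it. Log-normal noise weightings do not (Section 3).
- A recovery theorem that contains the CCA and RRR conditions of [1] and adds a dimension-free stability bound (Section 4.1).
- The best possible recovery region under isotropic noise, attained by masked prediction once the clean signal is moderately strong. It strictly contains the union of the regions of the six losses in [1] (Section 4.2).

## 2 Context Turns Two Objective Classes into a Continuum

Let $(x,y)$ be centered and jointly Gaussian with nonsingular covariance, where $y\in\mathbb R^d$. An encoder is $z=Wx$ with $W\Sigma_{xx}W^\top=I_m$. Write

$$B=\Sigma_{yy},\qquad K=\Sigma_{yx}\Sigma_{xx}^{-1/2},\qquad A=B-KK^\top,\qquad P_W=\Sigma_{xx}^{1/2}W^\top W\Sigma_{xx}^{1/2}.$$

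Then $P_W$ ranges over the orthogonal projections of rank $m$, and

$$R_W:=\operatorname{Cov}(y\mid z)=B-KP_WK^\top,\qquad 0\prec A\preceq R_W\preceq B.$$

We keep the squared-error surrogate of [1] and give the decoder its context. With an optimal linear head for each noise level, mask, or position, the losses are

$$\begin{aligned}
\text{denoising at level }\lambda:&\quad \operatorname{tr}\operatorname{Cov}(y\mid z,\ y+\sqrt\lambda\,\zeta),\\
\text{masked, with visible set }S:&\quad \textstyle\sum_{t\notin S}\operatorname{Var}(y_t\mid z,\ y_S),\\
\text{autoregressive}:&\quad \textstyle\sum_t\operatorname{Var}(y_t\mid z,\ y_{<t}),
\end{aligned}$$

where $\zeta$ is independent standard Gaussian noise. The *gain* $G(W)$ is the loss without $z$ minus the loss with $z$. Optimal encoders maximize it.

A *weighting* is a nonzero measure $\mu$ on $(0,\infty]$ with $\int\min(\lambda^2,1)\,d\mu<\infty$. The level $\lambda=\infty$ means no context. The denoising loss equals $\operatorname{tr}\lambda R_W(R_W+\lambda)^{-1}$, so the weighted gain is

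$$G_\mu(W)=\operatorname{tr}\varphi(B)-\operatorname{tr}\varphi(R_W),\qquad \varphi'(s)=\int\frac{\lambda^2}{(s+\lambda)^2}\,d\mu(\lambda).\tag{1}$$

We call the increasing concave function $\varphi$ the *profile*. Table 1 lists three profiles whose optima are classical [6–8].

**Table 1:** Three profiles with closed-form optimal encoders.

| Loss | Weighting $\mu$ | Profile $\varphi(s)$ | Optimal encoder |
|---|---|---|---|
| No context | $\delta_\infty$ | $s$ | RRR |
| Likelihood | $\lambda^{-2}d\lambda$ | $\log s$ | CCA |
| Single level | $\delta_\lambda$ | $-\lambda^2/(s+\lambda)$ | RRR given the noisy target |

Masked and autoregressive losses also depend on the basis that defines the tokens. The model of [1] allows any orthogonal basis, and we take a random one. For $1\le n\le d$, define $\lambda_n\ge0$ and $\omega_B$ by

$$\operatorname{tr}B(B+\lambda_n)^{-1}=n,\qquad \omega_B(\lambda)=\frac{\operatorname{tr}B(B+\lambda)^{-1}}{\operatorname{tr}(B+\lambda)^{-1}}.$$

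**Theorem 1 (Masking and autoregression are denoising).** *Suppose $cI\preceq A\preceq B\preceq c^{-1}I$ and $\operatorname{rank}K\le q$. Let the tokens be the coordinates of $Qy$, with $Q$ Haar orthogonal. With constants depending only on $c$ and $q$:*

*(i) If $n\in[cd,(1-c)d]$ tokens are visible, there is a deterministic $\vartheta\ge1$ such that*
$$\mathbb E\sup_W\big|G_{\rm mask}(W)-\vartheta\,G_{\delta_{\lambda_n}}(W)\big|=O(d^{-1/4}).$$

*(ii) For $d\mu=\omega_B(\lambda)\lambda^{-2}d\lambda$,*
$$\mathbb E\sup_W\big|G_{\rm AR}(W)-G_\mu(W)\big|=O(d^{-1/4}).$$

All proofs are in Appendix A.2. By the triangle inequality, (i) also holds for an average over masks of the same size.

The function $\omega_B$ rises from the harmonic mean of the eigenvalues of $B$ to their arithmetic mean. The autoregressive profile therefore satisfies

$$\omega_B(0)/s\le\varphi'(s)\le\omega_B(\infty)/s.\tag{2}$$

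If $B$ is a multiple of the identity plus a bounded matrix of rank $o(d)$, the ratio of the two means tends to one.

**Takeaway** A mask ratio acts as a noise level. Autoregression averages over all levels, and on low-rank structure in isotropic noise it approaches the CCA objective, even under squared error.

## 3 A Third Derivative Separates Selection from Superposition

Call the data *decoupled* if the pairs $(x_i,y_i)$ are independent. Then $B=\operatorname{diag}(b_i)$ and $A=\operatorname{diag}(a_i)$, and keeping coordinate $i$ gains

$$g_i=\varphi(b_i)-\varphi(a_i).$$

Write $g_{[1]}\ge g_{[2]}\ge\cdots$ for these gains in order. A profile is *selective* if, for all decoupled data and all $m$, keeping the $m$ coordinates of largest gain is optimal. Arguments that compare the strength of a signal direction with that of a nuisance direction rest on this property.

Context gives it a way to fail. Suppose $z$ is a mixture of two coordinates. At high noise the decoder uses $z$ to estimate the dominant one. At low noise it reads that coordinate from the context, subtracts it from $z$, and obtains the other. Our main theorem determines exactly when this can pay.

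**Theorem 2 (Classification of selective losses).** *Let $\varphi$ be smooth on $(0,\infty)$ with $\varphi'>0$, and put $v=1/\varphi'$. Then $\varphi$ is selective if and only if $v'''\ge0$. More precisely:*

*(i) Suppose $v'''\ge0$ and $0\prec A\preceq B$ are diagonal. Every symmetric $X$ of rank at most $m$ with $0\preceq X\preceq B-A$ satisfies*
$$\operatorname{tr}\varphi(B)-\operatorname{tr}\varphi(B-X)\le g_{[1]}+\dots+g_{[m]}.\tag{3}$$

*(ii) If $v'''$ is negative somewhere, there are decoupled data with $d=2$ and $g_1>g_2$ for which every optimal rank-one encoder uses both coordinates.*

Following Kingma and Gao [9], call a weighting *monotone* if $d\mu=\omega(\lambda)\lambda^{-2}d\lambda$ with $\omega$ nondecreasing. We also allow an atom at $\infty$. The RRR, CCA, and autoregressive weightings are all monotone.

**Corollary 1 (Which weightings select).**

*(a) Single levels and monotone weightings are selective.*

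*(b) For $|\alpha|<1$, the weighting $\lambda^{\alpha-2}d\lambda$ is selective if and only if $\alpha\ge0$.*

*(c) For finite $\lambda$, the weighting $\delta_\infty+\beta\delta_\lambda$ is selective if and only if $\beta\le1$.*

*(d) If $\lambda^2d\mu$ is a multiple of a probability law with finite fourth moment and positive skewness, then $\mu$ is not selective. This includes every nondegenerate log-normal weighting.*

By (b), CCA lies exactly on the boundary. By (c), a sum of two selective losses need not be selective. The advantage of superposition can also be as large as possible.

**Proposition 1 (One dimension can do the work of $d$).** *For every $d$ and $\delta>0$, there are decoupled data and a weighting with $d$ levels such that a rank-one encoder achieves at least a fraction $1-\delta$ of the full-rank gain, while each single coordinate achieves at most a fraction $(1+\delta)/d$.*

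**Takeaway** Ranking directions describes autoregression and masking at one ratio. Once noise levels are mixed, an individually weaker direction may enter the embedding anyway, and the sign of $(1/\varphi')'''$ decides whether this can happen.

## 4 Context Reverses the Preferred Prediction Direction

We now use the entangled-shared model of [1], with Gaussian factors:

$$x=Q_x\big((s_c,\ s_e,\ C_xs_e+n_x)+\eta_x\big),\qquad y=Q_y\big((s_c,\ s_e,\ C_ys_e+n_y)+\eta_y\big).$$

The matrices $Q_x,Q_y$ are orthogonal, and all factors and noises are independent.

- The clean factors $s_c\in\mathbb R^k$ have diagonal covariance $\kappa_1\ge\dots\ge\kappa_k>0$.
- The entangled factors $s_e\in\mathbb R^p$ have diagonal covariance with largest entry $\tau_1$.
- The nuisances $n_x,n_y\in\mathbb R^r$ have arbitrary covariances.
- The noise $\eta_x$ has diagonal covariance $\sigma_{x,i}^2>0$, and $\nu_x=\min_{i>k}\sigma_{x,i}^2$.

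Put

$$\varepsilon_x=\|C_x\|_2,\qquad T_x=(1+\varepsilon_x^2)\tau_1,\qquad \gamma_x=\frac{T_x}{T_x+\nu_x},$$

and define the same quantities for $y$. Let $\operatorname{leak}(W)\in[0,m]$ be the total variance that the $p+r$ non-clean latent coordinates contribute to $Wx$. An encoder is *clean* if its leak is zero.

### 4.1 One Inequality Governs Clean Recovery

For prediction of $y$ from $x$, clean coordinate $i\le k$ has gain $g_i=\varphi(b_i)-\varphi(a_i)$, where

$$b_i=\kappa_i+\sigma_{y,i}^2,\qquad a_i=b_i-\frac{\kappa_i^2}{\kappa_i+\sigma_{x,i}^2}.$$

These gains compete with

$$\Gamma(\gamma)=\max_{0\le T\le T_y}h(\gamma,T),\qquad h(\gamma,T)=\varphi(\nu_y+T)-\varphi\big(\nu_y+(1-\gamma)T\big).$$

**Theorem 3 (Clean recovery with context).** *Let $\mu$ be a single level or monotone, and let $m\le k$. If*

$$\Gamma(\gamma_x)<g_{[m]},\tag{4}$$

*then every optimal encoder is clean. Moreover, for every $\gamma\in(\gamma_x,1)$ with $\Gamma(\gamma)\le g_{[m]}$ and every $W$,*

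$$G_\mu(W)\le\sum_{i\le m}g_{[i]}-\Big(1-\frac{\gamma_x}{\gamma}\Big)g_{[m]}\operatorname{leak}(W).\tag{5}$$

*Conversely, suppose (4) fails and the maximum defining $\Gamma(\gamma_x)$ is attained at some $T\ge\tau_1$. Then some model with the same clean block and the same $\tau_1,\varepsilon_x,\varepsilon_y,\nu_x,\nu_y$ has a maximizer of $G_\mu$ that is not clean.*

For monotone weightings the maximum is at $T=T_y$, so the converse always applies. The profiles $s$ and $\log s$ give

$$\gamma_xT_y<(b-a)_{[m]}\qquad\text{and}\qquad\gamma_x\gamma_y<(1-a/b)_{[m]},\tag{6}$$

which are the RRR and CCA conditions of [1, Theorem 3]. By (2), the autoregressive condition approaches the second one when the noise is isotropic and the nuisance is bounded and of rank $o(d)$.

A single level behaves differently. With $N=\nu_y+\lambda$,

$$h(\gamma,T)=\frac{\lambda^2\gamma T}{(N+T)(N+(1-\gamma)T)}\le\frac{\lambda^2}{N}\cdot\frac{\gamma}{(1+\sqrt{1-\gamma})^2},\tag{7}$$

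with equality at $T=N/\sqrt{1-\gamma}$. The bound does not involve $\varepsilon_y$. A factor that is strongly expressed in the target can be read from the context, so encoding it earns little.

In particular, suppose $m$ clean coordinates satisfy $1/a_i-1/b_i>1/\nu_y$. Then a small enough $\lambda$ gives (4) for *all* $\varepsilon_x$ and $\varepsilon_y$, whereas both conditions in (6) fail when the two entanglement strengths are large.

### 4.2 Masking the More Entangled Modality Is Optimal

Under isotropic noise, no method can tolerate strong entanglement on both sides. Cheng et al. show that in this case the two RRR regions together cover the CCA region [1, Theorem 4]. We determine how much larger a region can be.

**Theorem 4 (The optimal recovery region).** *Let $\sigma_{x,i}^2=\nu_x$ and $\sigma_{y,i}^2=\nu_y$ for all $i$. Let $m=k$ and $\tau_1<\kappa:=\kappa_k$.*

*(i) Suppose $T_x<\kappa$ and*
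$$\lambda^\star:=\kappa\sqrt{\nu_x/(\kappa+\nu_x)}-\nu_y>0.$$
*Then every optimal encoder for denoising $y$ at level $\lambda^\star$ is clean, whatever $\varepsilon_y$ and the nuisances are.*

*For the masked loss, let $Q_y$ be Haar and let $r\to\infty$, with $\|\operatorname{Cov}(n_y)\|$ bounded and the other scalar parameters fixed. With $\lfloor\operatorname{tr}B(B+\lambda^\star)^{-1}\rfloor$ visible tokens, optimal encoders have expected leak $O(d^{-1/4})$.*

*(ii) If $\min(T_x,T_y)\ge\kappa$, there are two models with these parameters and the same law of $(x,y)$ such that no rank-$k$ encoder, of either modality, is clean in both.*

*(iii) For every $T_y>\kappa$, the recovery conditions of all six losses in [1] fail when $T_x<\kappa$ is close enough to $\kappa$.*

Part (i) also holds with $x$ and $y$ exchanged. If $\nu_x=\nu_y=\nu$, both levels are positive exactly when $\kappa/\nu>(1+\sqrt5)/2$. Recovery can then be guaranteed if and only if

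$$\min(T_x,T_y)<\kappa,$$

and masking the modality with the larger entanglement achieves it. Table 2 gives an example.

**Table 2:** Threshold on $T_x$ for guaranteed recovery as $T_y\to\infty$, for $\kappa=3$ and $\nu_x=\nu_y=1$. Here $\lambda^\star=1/2$.

| Objective | Threshold |
|---|---|
| Generation $x\to y$, no context | $0$ |
| Contrastive, match, latent prediction | $9/7$ |
| Generation $y\to x$, no context | $9/4$ |
| **Masked generation $x\to y$** | $\mathbf 3$ |
| Upper limit for any method | $3$ |

**Takeaway** Without context, one should predict the less entangled modality. With masking at a suitable ratio, one should predict the more entangled one.

## 5 Conclusion & Limitations

Decoder context changes what token-space generation learns. It places RRR and CCA in one family of losses, splits that family into selective and superposing members, and lets masked prediction recover clean factors where the previously analyzed losses can fail.

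The results concern population optima for Gaussian data, with a separate linear head for each context. We report no experiments. The denoising results are exact in every dimension and basis. Their transfer to masked and autoregressive losses is asymptotic and assumes a random token basis, so it does not cover factors confined to a few tokens. Theorem 3 treats two classes of selective weightings, and we have not extended it to all of them. Theorem 4 tunes the mask ratio using $\kappa$ and the noise variances, and it leaves attainability open when $\lambda^\star\le0$.

# Appendix

## A.1 Related Work

**Theory of multimodal and masked losses.** The closest works are [1, 2]. Autoregressive decoding is explicitly outside the scope of [1], and masked prediction is explicitly outside that of [2]. We take the data model, the notion of clean recovery, and the block estimate (A6) from [1]. High-dimensional analyses of masking [10, 11] concern a single modality. Abstreiter et al. [12] hypothesize, with experimental support, that the noise weighting controls which features a conditioning encoder keeps.

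**Estimation with side information.** Maximum-likelihood RRR gives CCA [6], and integrating denoising error gives mutual information [7]. One fixed source of side information leads to the conditional Karhunen–Loève transform [8]. Spantini et al. [13] prove optimality of generalized eigenspaces for low-rank covariance updates under a class of relative losses. Decoding one component and subtracting it to reach another is the idea of superposition coding [14].

**Techniques.** The equivalence between random compression and ridge regularization behind Lemma A1 is known [15]. We prove the version we need, which is uniform in $n$. Rounding along a path of real-rooted polynomials is inspired by interlacing families [16] and pipage rounding [17]. Equation (A3) is Calogero's goldfish equation [18], and the quadratic form in (A4) is that of a Loewner matrix [19].

**What is new here.** To our knowledge, the criterion of Theorem 2, the trace inequality (3) in this generality, and the recovery results with context are new. The key step for (3) is to round the coordinate of largest variance first. The eigenvalue velocities then change sign only once, so a scalar condition suffices in place of a matrix positivity condition.

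## A.2 Proofs

We use the standard facts that $\operatorname{tr}\varphi(\cdot)$ is monotone when $\varphi$ is increasing and concave when $\varphi$ is concave.

### A.2.1 Proof of Theorem 1

Let $Q_n$ consist of the first $n$ rows of $Q$. A function on $SO(d)$ that is $L$-Lipschitz in Frobenius norm satisfies
$$\mathbb P(|f-\mathbb Ef|>t)\le2e^{-c_0dt^2/L^2}$$
for $d\ge3$ and a universal $c_0>0$ [20, Theorem 5.17]. Our functions are unchanged when a row changes sign, so this bound applies to $Q$.

**Lemma A1.** *Let $cI\preceq M\preceq c^{-1}I$ and $1\le n\le d$. Let $\ell\ge0$ solve $\operatorname{tr}M(M+\ell)^{-1}=n$, and put $\Pi=Q_n^\top(Q_nMQ_n^\top)^{-1}Q_n$. Then*
$$\|\mathbb E\Pi-(M+\ell)^{-1}\|=O(1/d).\tag{A1}$$
*Moreover,*
$$\mathbb E\sup_{M'}\left|\log\frac{\det Q_nM'Q_n^\top}{\det Q_nMQ_n^\top}-\log\frac{\det(M'+\ell)}{\det(M+\ell)}\right|=O(d^{-1/2}),\tag{A2}$$
*where $cI\preceq M'\preceq c^{-1}I$ and the range of $M'-M$ lies in a fixed subspace of dimension at most $q$.*

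*Proof.* Put $E=I-\Pi M$, so that $E\Pi=0$ and $\operatorname{tr}E=d-n$. For antisymmetric $X$, differentiate along $Qe^{tX}$. Haar invariance gives
$$\mathbb E[EX^\top\Pi+\Pi XE^\top]=0.$$
Take $X=ue_j^\top-e_ju^\top$, apply the identity to $e_j$, and sum over $j$. Since $u$ is arbitrary,
$$\mathbb E[(d-n)\Pi-(\operatorname{tr}\Pi)E]=\mathbb E[\Pi E].$$
Both $\Pi$ and $E$ have norm $O(1)$. The map $Q\mapsto\Pi$ is $O(1)$-Lipschitz in Frobenius norm, so $\operatorname{tr}\Pi$ has variance $O(1)$. With $\bar t=\mathbb E\operatorname{tr}\Pi\ge cn$, we obtain
$$\mathbb E\Pi\,\big((d-n)I+\bar tM\big)=\bar tI+O(1).$$
The matrix in parentheses is at least $c^2dI$. Hence $\mathbb E\Pi=(M+\tilde\ell)^{-1}+O(1/d)$, where $\tilde\ell=(d-n)/\bar t$.

Since $\operatorname{tr}M\Pi=n$, the matrix $M[(M+\tilde\ell)^{-1}-(M+\ell)^{-1}]$ has trace $O(1)$. Its eigenvalues have one sign and are within a constant factor of each other. Each is therefore $O(1/d)$, which proves (A1).

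For (A2), write $M'-M=UHU^\top$, where $U$ is fixed and has at most $q$ orthonormal columns. The two determinant ratios equal
$$\det(I+HU^\top\Pi U)\qquad\text{and}\qquad\det(I+HU^\top(M+\ell)^{-1}U).$$
Both lie in $[c^{2q},c^{-2q}]$, and $\|H\|=O(1)$. Their logarithms thus differ by $O(\|U^\top(\Pi-(M+\ell)^{-1})U\|)$, uniformly in $H$. Concentration and (A1) finish the proof. □

**Masked prediction.** By invariance, we may take the masked rows to be $V=Q_{d-n}$. The Schur complement formula gives the masked loss as $\operatorname{tr}(VR_W^{-1}V^\top)^{-1}$. For $t\in[0,1]$, put $M_t=B^{-1}+t$, $M_t'=R_W^{-1}+t$, and
$$f(t)=\log\frac{\det VM_tV^\top}{\det VM'_tV^\top},\qquad \bar f(t)=\log\frac{\det(M_t+\ell(t))}{\det(M'_t+\ell(t))},$$
where $\operatorname{tr}M_t(M_t+\ell(t))^{-1}=d-n$. Then $\ell(0)=1/\lambda_n$, and
$$\ell'=\frac{\ell\operatorname{tr}(M_t+\ell)^{-2}}{\operatorname{tr}M_t(M_t+\ell)^{-2}}\ge0.$$
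Differentiation gives
$$f'(0)=G_{\rm mask}(W),\qquad\bar f'(0)=(1+\ell'(0))\,G_{\delta_{\lambda_n}}(W).$$

The range of $M'_t-M_t$ lies in $B^{-1}\operatorname{range}K$. So (A2) gives $\mathbb E\sup_W|f(t)-\bar f(t)|=O(d^{-1/2})$ for each $t$. Since $n/d\in[c,1-c]$, the quantities $\ell,\ell',\ell''$ are $O(1)$. Both $f''$ and $\bar f''$ are then $O(1)$, being traces of bounded matrices of rank $O(q)$. Comparing difference quotients at $t=d^{-1/4}$ proves (i), with $\vartheta=1+\ell'(0)$.

**Autoregressive prediction.** We have $\omega_B(\lambda)=d/\operatorname{tr}(B+\lambda)^{-1}-\lambda$. Its derivative is nonnegative by Cauchy–Schwarz, and its values lie in $[c,c^{-1}]$. Put
$$D_n(M)=\frac{\det Q_nMQ_n^\top}{\det Q_{n-1}MQ_{n-1}^\top},\qquad J_n=\log\frac{\det Q_nBQ_n^\top}{\det Q_nR_WQ_n^\top},\qquad j(\lambda)=\log\frac{\det(B+\lambda)}{\det(R_W+\lambda)}.$$
Here $D_n(M)$ is the variance of token $n$ given its predecessors, under covariance $M$. It is monotone in $M$. Thus $J_n$ is nondecreasing, with $J_0=0$ and $J_d=O(1)$. The mean value theorem gives
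$$G_{\rm AR}=\sum_n\big(D_n(B)-D_n(R_W)\big)=\sum_n\widetilde D_n\,(J_n-J_{n-1}),\qquad D_n(A)\le\widetilde D_n\le D_n(B).$$

The reciprocal $1/D_n(M)$ is the last diagonal entry of $(Q_nMQ_n^\top)^{-1}$, which is $O(1)$-Lipschitz in $Q$. By exchangeability of rows, its mean is $n^{-1}\mathbb E\operatorname{tr}(Q_nMQ_n^\top)^{-1}$. For $M=B$, (A1) makes this mean $1/\omega_B(\lambda_n)+O(1/n)$. The same holds for $M=A$, because $B-A$ has rank at most $q$. A union bound now gives
$$\widetilde D_n=\omega_B(\lambda_n)+O(1/n+\eta)$$
for all $n$ and $W$, with a random $\eta\ge0$ satisfying $\mathbb E\eta=O(\sqrt{\log d/d})$.

The $1/n$ terms contribute $O(J_{n_0}+J_d/n_0)$, where $n_0=\lceil\sqrt d\rceil$. Since $j(\lambda_n)=O(1/(1+\lambda_n))=O(n/d)$, (A2) bounds the expected supremum of this contribution by $O(d^{-1/2})$.

Next, the sequence $\omega_B(\lambda_n)$ is deterministic, bounded, and monotone. Summation by parts and (A2) let us replace each $J_n$ by $j(\lambda_n)$ at expected cost $O(d^{-1/2})$, with $\lambda_0=\infty$. What remains is a Riemann–Stieltjes sum for
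$$\int_0^\infty\omega_B(\lambda)(-j'(\lambda))\,d\lambda=G_\mu(W).$$
Finally, $|j'(\lambda)|=O((1+\lambda)^{-2})$, while $\operatorname{tr}B(B+\lambda)^{-1}$ decreases at a rate of order $d(1+\lambda)^{-2}$. Each increment of $j(\lambda_n)$ is therefore $O(1/d)$. As $\omega_B$ has bounded variation, so is the error of the sum. □

### A.2.2 Proof of Theorem 2

**Reduction to projections.** Put $\Delta=B-A$. Any admissible $X$ equals $\Delta^{1/2}Y\Delta^{1/2}$ for some $0\preceq Y\preceq I$ of rank at most $m$. Such a $Y$ lies below a rank-$m$ projection $P$. It therefore suffices to prove (3) for $X=\Delta^{1/2}P\Delta^{1/2}$.

By continuity, we may assume that $a_i<b_i$ for all $i$ and that $b_1>b_2>\cdots$. Replacing $v$ by $v+\delta s^3$ and letting $\delta\downarrow0$, we may also assume $v'''>0$.

We induct on $d$, for all ranks at once. If $Pe_1\in\{0,e_1\}$, the first coordinate splits off and the induction hypothesis applies. This also covers $d=1$. In the remaining case, we find a projection of the same rank that splits and has no larger loss.

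**A path of projections.** Write
$$Pe_1/\|Pe_1\|=u_{t_0},\qquad u_t=\sqrt t\,e_1+\sqrt{1-t}\,u,$$
where $0<t_0<1$ and $u\perp e_1$ is a unit vector. The projection $P'=P-u_{t_0}u_{t_0}^\top$ annihilates $e_1$ and $u$. Hence $P_t=P'+u_tu_t^\top$ is a rank-$m$ projection for all $t\in[0,1]$, and it splits at both endpoints. Put
$$R_t=B-\Delta^{1/2}P_t\Delta^{1/2},\qquad F(t)=\operatorname{tr}\varphi(R_t).$$
We show that $F''<0$ at every interior critical point. The minimum of $F$ is then at an endpoint, as required.

**Motion of the eigenvalues.** We have $B-\Delta^{1/2}P'\Delta^{1/2}=b_1\oplus B'$ with $B'\prec b_1I$. Decompose $\Delta^{1/2}u\ne0$ along the eigenspaces of $B'$. Let its nonzero components have squared norms $\pi_1,\dots,\pi_L$ and distinct eigenvalues $b'_1,\dots,b'_L$.

The span of these components and $e_1$ is invariant under $R_t$, and $R_t$ is constant on its orthogonal complement. On the span, the characteristic polynomial is
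$$(b_1-s)\prod_l(b'_l-s)\cdot H_t(s),\qquad H_t(s)=t\,\frac{a_1-s}{b_1-s}+(1-t)\Big(1-\sum_l\frac{\pi_l}{b'_l-s}\Big).$$
For $0<t<1$, we have $\partial_sH_t<0$ away from the poles. There is one root to the left of all poles and one between each consecutive pair. This gives $L+1\ge2$ simple roots $\xi_j(t)<b_1$, each smooth in $t$.

At a root,
$$\partial_tH_t(\xi_j)=\frac{a_1-\xi_j}{(1-t)(b_1-\xi_j)}.$$
So **$\dot\xi_j$ has the sign of $a_1-\xi_j$**. This is where the maximality of $b_1$ is used.

The polynomial $\prod_j(s-\xi_j(t))$ is affine in $t$. Evaluating its second $t$-derivative at $s=\xi_j$ yields
$$\ddot\xi_j=2\dot\xi_j\sum_{l\ne j}\frac{\dot\xi_l}{\xi_j-\xi_l}.\tag{A3}$$

**The second derivative.** Write $f[s,s']=(f(s)-f(s'))/(s-s')$, with $f[s,s]=f'(s)$. Put $w_j=\varphi'(\xi_j)\dot\xi_j$, so that $F'=\sum_jw_j$. Equation (A3) and the identity $\varphi'[s,s']=-\varphi'(s)\varphi'(s')\,v[s,s']$ give
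$$F''=\sum_{j,l}\dot\xi_j\dot\xi_l\,\varphi'[\xi_j,\xi_l]=-\sum_{j,l}w_jw_l\,v[\xi_j,\xi_l].\tag{A4}$$

At a critical point, the $w_j$ sum to zero. They are positive for $\xi_j<a_1$ and negative for $\xi_j>a_1$, and at most one vanishes. Therefore
$$\Omega(s)=\sum_{\xi_j\le s}w_j$$
is nonnegative, is positive on some interval, and vanishes outside the convex hull of the roots. Integrating by parts in both variables gives
$$F''=-\iint\Omega(s)\Omega(s')\,\partial_s\partial_{s'}v[s,s']\,ds\,ds',\tag{A5}$$
where
$$\partial_s\partial_{s'}v[s,s']=\int_0^1\theta(1-\theta)\,v'''\big(\theta s+(1-\theta)s'\big)\,d\theta.$$
Thus $F''<0$, which proves (i).

**Necessity.** In an interval where $v'''<0$, choose $a_2<b_2<a_1<b_1$ with $g_1=g_2$. Use the path above with $P'=0$ and $u=e_2$, so that $F(0)=F(1)$. All eigenvalues of $R_t$ lie in $[a_2,b_1]$. Hence (A5) gives $F''>0$ at every interior critical point.

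It follows that $F$ has no interior maximum, so $F(1/2)<F(0)=F(1)$. Lowering $a_1$ slightly gives $g_1>g_2$ and keeps $F(1/2)$ strictly below both endpoint values. Neither coordinate alone is then optimal. □

### A.2.3 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** (a) For a single level, $v$ is quadratic. For a monotone weighting, Fubini's theorem gives
$$\varphi'(s)=\mu(\{\infty\})+\int_{[0,\infty)}\frac{d\omega(u)}{s+u},\tag{$*$}$$
where $d\omega$ has mass $\omega(0+)$ at zero. This is a nonzero Stieltjes function. The reciprocal of such a function is a complete Bernstein function [21, Theorem 7.3]. So $v'$ is completely monotone, and in particular $v'''\ge0$.

(b) Scaling gives $v\propto s^{1-\alpha}$, so $v'''$ has the sign of $\alpha(1-\alpha^2)$.

(c) With $t=s+\lambda$ and $b=\beta\lambda^2$,
$$v=1-\frac b{t^2+b},\qquad v'''=\frac{24bt(t^2-b)}{(t^2+b)^4}.$$
This is nonnegative for all $t>\lambda$ exactly when $\beta\le1$.

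(d) Let the probability law have mean $\bar\lambda$ and central moments $m_2,m_3$. Put $t=s+\bar\lambda$. Expanding (1) as $t\to\infty$ gives, up to a positive factor,
$$v=t^2-3m_2+4m_3/t+O(t^{-2}).$$
Its third divided difference at $t,2t,3t,4t$ is $-m_3/(6t^4)+O(t^{-5})$, which is eventually negative. So $v'''$ is negative somewhere. Multiplying a log-normal density by $\lambda^2$ gives a multiple of another log-normal density, whose skewness is positive. □

**Proposition 1.** Take $\operatorname{Var}x_i=1$ and $z\propto\sum_iw_ix_i$. The Sherman–Morrison formula gives
$$G_{\delta_\lambda}=\frac{\lambda^2\sum_iw_i^2(b_i-a_i)/(b_i+\lambda)^2}{\sum_iw_i^2(a_i+\lambda)/(b_i+\lambda)}.$$
Choose
$$b_i=L^i,\qquad a_i=L^{i-1/2},\qquad\mu=\sum_{j=1}^dL^{-j}\delta_{L^j},$$
and let $L\to\infty$. Coordinate $i$ has weighted gain tending to $1/2$ at level $L^i$ and to $0$ at every other level. Thus $g_i\to1/2$, and the full-rank gain tends to $d/2$.

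Now take $w_i^2=L^{i/(4d)}$ and $\lambda=L^j$. In the denominator, term $j$ is $(1/2+o(1))w_j^2$. Each term with $i<j$ is at most $w_i^2=o(w_j^2)$. Each term with $i>j$ is at most $2L^{-1/2}w_i^2=o(w_j^2)$. The numerator is at least $(1/4-o(1))L^jw_j^2$. So each of the $d$ levels contributes at least $1/2-o(1)$. □

### A.2.4 Proof of Theorem 3

**Setup.** The gain (1) is invariant under rotations, so take $Q_x=Q_y=I$. Let $S_x,S_y$ be the covariances of the non-clean blocks, and put
$$L_x=\begin{bmatrix}I\\C_x\end{bmatrix}\operatorname{Cov}(s_e)^{1/2},\qquad L_y=\begin{bmatrix}I\\C_y\end{bmatrix}\operatorname{Cov}(s_e)^{1/2},\qquad Z=L_yL_y^\top.$$
Then $B=\operatorname{diag}(b_i)\oplus S_y$ and $K=\operatorname{diag}(\sqrt{b_i-a_i})\oplus K_e$, where $K_e=L_yL_x^\top S_x^{-1/2}$. Since $S_x\succeq L_xL_x^\top+\nu_xI$ and $\|L_x\|^2\le T_x$, we have $L_x^\top S_x^{-1}L_x\preceq\gamma_xI$. Together with the corresponding bounds for $y$, this gives
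$$K_eK_e^\top\preceq\gamma_xZ,\qquad Z\preceq S_y-\nu_yI,\qquad Z\preceq T_yI.\tag{A6}$$

Fix $\gamma$ as in the theorem. Put $D=I_k\oplus\sqrt{\gamma_x/\gamma}\,I$ and $\widetilde K=KD^{-1}$. Then
$$\widetilde K\widetilde K^\top\preceq\Delta:=\operatorname{diag}(b_i-a_i)\oplus\gamma Z\prec B.$$
The function $\Psi(Y)=\operatorname{tr}\varphi(B)-\operatorname{tr}\varphi(B-\widetilde KY\widetilde K^\top)$ is convex on $0\preceq Y\preceq I$. We first show that
$$\Psi(P)\le g_{[1]}+\dots+g_{[j]}\quad\text{for every projection }P\text{ of rank }j\le m.\tag{A7}$$
Write $X=\widetilde KP\widetilde K^\top$. It has rank at most $j$ and satisfies $0\preceq X\preceq\Delta$.

**Monotone weightings.** We have
$$\Psi(P)=\int_0^1\operatorname{tr}\big[X\varphi'(B-tX)\big]\,dt.$$
By $(*)$, $\varphi'$ reverses the order of positive definite matrices. Replacing $S_y$ by the smaller matrix $Z+\nu_yI$ can therefore only increase this expression. After the replacement, $B$ commutes with $\Delta$ and $B-\Delta\succ0$.

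In a common eigenbasis, the coordinate gains are the $g_i$ and the numbers $h(\gamma,T)$, with $T$ an eigenvalue of $Z$. The latter are at most $\Gamma(\gamma)\le g_{[m]}$. Corollary 1(a) and Theorem 2(i) give (A7).

**A single level.** Here $\varphi(s)=-\lambda^2/(s+\lambda)$. The matrix $\varphi(B)-\varphi(B-X)$ is positive semidefinite, has rank at most $j$, and lies below
$$\varphi(B)-\varphi(B-\Delta)=\operatorname{diag}(g_i)\oplus\lambda^2\big[(M-\gamma Z)^{-1}-M^{-1}\big],\qquad M=S_y+\lambda I.$$
Its trace is at most the sum of the $j$ largest eigenvalues of this matrix. So it suffices to bound the second block by $\Gamma(\gamma)I$. Equivalently, we need
$$M-\gamma Z\succeq\Theta(M),\qquad\Theta(u)=\big(u^{-1}+\Gamma(\gamma)/\lambda^2\big)^{-1}.$$

With $N=\nu_y+\lambda$, the function $f(T)=N+T-\Theta(N+T)$ is convex and increasing on $[0,\infty)$. The definition of $\Gamma$ says that $f(T)\ge\gamma T$ on $[0,T_y]$, with equality at a maximizer $T^*>0$. Therefore $f'(T^*)=\theta\gamma$ for some $\theta\in[0,1]$, and $\theta=1$ if $T^*<T_y$. In either case, the tangent line at $T^*$ is $\gamma(\theta T+(1-\theta)T_y)$. By (A6),
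$$\gamma Z\preceq\gamma\big(\theta(S_y-\nu_yI)+(1-\theta)T_yI\big)\preceq f(S_y-\nu_yI)=M-\Theta(M).$$
This proves (A7).

**Stability.** We have $G_\mu(W)=\Psi(Y)$ for $Y=DP_WD$. This matrix has rank at most $m$, and its leading eigenvalues satisfy $1\ge\theta_1\ge\dots\ge\theta_m\ge0$. It is a convex combination of projections of ranks $j=0,\dots,m$, with weights $\theta_j-\theta_{j+1}$, where $\theta_0=1$ and $\theta_{m+1}=0$. Convexity and (A7) give
$$G_\mu(W)\le\sum_{i\le m}\theta_ig_{[i]}\le\sum_{i\le m}g_{[i]}-g_{[m]}(m-\operatorname{tr}Y).$$
The leak is the trace of the non-clean block of $P_W$, so $m-\operatorname{tr}Y=(1-\gamma_x/\gamma)\operatorname{leak}(W)$. This proves (5).

Under (4), continuity of $\Gamma$ supplies an admissible $\gamma$. The best $m$ clean coordinates attain $\sum_{i\le m}g_{[i]}$, so every optimum has zero leak.

**Worst-case necessity.** Let $T^*\in[\tau_1,T_y]$ attain $\Gamma(\gamma_x)$, and choose $\varepsilon'\le\varepsilon_y$ with $(1+\varepsilon'^2)\tau_1=T^*$. Take $p=2$, $r\ge2$, zero nuisance, non-clean noise variances $\nu_x$ and $\nu_y$, and
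$$C_x=[\varepsilon_xe_1,\ 0],\qquad C_y=[\varepsilon'e_1,\ \varepsilon_ye_2].$$
The first entangled factor occupies one direction in each modality, with signal variances $T_x$ and $T^*$. This pair is independent of all orthogonal directions and has gain $h(\gamma_x,T^*)\ge g_{[m]}$.

By Theorem 2(i), keeping it together with the best $m-1$ clean coordinates does at least as well as any clean encoder. Hence some optimum is not clean.

For monotone weightings, $(*)$ shows that $T\varphi'(\nu_y+T)$ is nondecreasing. So $\partial_Th\ge0$, and one may take $T^*=T_y$. □

### A.2.5 Proof of Theorem 4

Put $c_x=\kappa/(\kappa+\nu_x)$ and $c_y=\kappa/(\kappa+\nu_y)$.

**Attainability.** Take $\lambda=\lambda^\star$, so that $N=\nu_y+\lambda=\kappa\sqrt{1-c_x}$. The clean gains are
$$g_i=h\Big(\frac{\kappa_i}{\kappa_i+\nu_x},\kappa_i\Big)=\frac{\lambda^2}{(1+N/\kappa_i)(N+\nu_x+N\nu_x/\kappa_i)}.$$
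They increase with $\kappa_i$, so $g_{[k]}=h(c_x,\kappa)$. By (7), our choice of $N$ makes $T=\kappa$ the maximizer of $h(c_x,\cdot)$ on $[0,\infty)$.

If $T_x<\kappa$, then $\gamma_x<c_x$, while $\Gamma(c_x)\le g_{[k]}$ for every $T_y$. The bound in (7) is strictly increasing in $\gamma$, so (4) holds. Inequality (5) applies with $\gamma=c_x$.

For the masked loss, the hypotheses of Theorem 1 hold with $q=k+p$ and a fixed $c>0$. Rounding the number of visible tokens gives $\lambda_n=\lambda^\star+O(1/d)$, which changes the gain by $O(1/d)$ uniformly in $W$. Since $\vartheta\ge1$, a masked optimum falls short of the maximum of $G_{\delta_{\lambda^\star}}$ by $O(d^{-1/4})$ in expectation. The coefficient of the leak in (5) is positive and independent of $d$, which proves (i).

**Impossibility.** Choose $\varepsilon'$ with $(1+\varepsilon'^2)\tau_1=\kappa$. By hypothesis, $\varepsilon'\le\min(\varepsilon_x,\varepsilon_y)$. Take $p=2$, $r\ge2$, zero nuisance, and
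$$C_x=[\varepsilon'e_1,\ \varepsilon_xe_2],\qquad C_y=[\varepsilon'e_1,\ \varepsilon_ye_2].$$
In both modalities, the first entangled factor has signal variance $\kappa$ along the same non-clean unit vector $u$. Let $O$ be the reflection that exchanges $u$ with the $k$-th clean basis vector. Because the noise is isotropic, the choices $Q_x=Q_y=I$ and $Q_x=Q_y=O$ give the same Gaussian law.

The two clean subspaces are distinct and have dimension $k$. No rank-$k$ row space lies in both, which proves (ii).

**Strict improvement.** Under isotropic noise, the three conditions of [1, Theorem 3] read
$$\gamma_x\gamma_y<c_xc_y,\qquad\gamma_xT_y<c_x\kappa,\qquad\gamma_yT_x<c_y\kappa.$$
Each implies $\min(T_x,T_y)<\kappa$. At $T_x=\kappa$ and $T_y>\kappa$, all three are strictly reversed. By continuity they remain false for $T_x$ slightly below $\kappa$, which proves (iii). □
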